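# The Capacity of Order Encodings for In-Place Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** In-place algorithms often obtain working memory by hiding bits in the order of their input. The usual scheme, inversion encoding, stores $n/2$ bits in $n$ distinct elements, although their order could hold $\log n!$ bits. We determine how far it can be improved. Suppose that elements are inspected only by comparisons, that every stored bit must be readable with $q$ comparisons in the worst case, and that other computation is free. We prove that, for every $q\ge1$, the largest number of bits that can be stored is
$$n\cdot\min\{\,q+\log q,\ \ \log n+\log q-2\log\log n,\ \ \log n\,\}\pm O(n).$$
Thus reads with $O(\log n)$ comparisons must waste $n\log\log n-O(n)$ bits, and $\Theta(\log^2n)$ comparisons are necessary and sufficient to waste only $O(n)$. Given a public random function, we attain the bound for $q=\Theta(\log n)$ with a memory that also writes a word in $O(1)$ swaps. It succeeds with high probability on any fixed polynomial-length sequence of operations. Finally, if words must be read with $O(\log n)$ work and $O(\log\log n)$ span, the capacity is $\Theta(n\log\log n)$ bits.

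## 1 Introduction

A parallel in-place algorithm has almost no room for bookkeeping. The strong PIP model of Gu, Obeya and Shun [12] allows $O(\log n)$ words of sequential stack space and no heap. Hutton and Melrod [15] obtained work-efficient merging and shuffling algorithms in this model by keeping their auxiliary data in the order of the input elements. Kuszmaul and Westover [18] had done the same for partition. The recent synchronous algorithms of Goodrich and Sridhar [11] instead use the private memory of the processors.

**Inversion encoding.** The scheme behind [15, 18] is Munro's bit stealing [20], in which a pair of cells represents one bit according to whether it is inverted. It stores $n/2$ bits. A word of $\log n$ bits is read with $O(\log n)$ work and $O(\log\log n)$ span, and written with $O(\log n)$ swaps. The restorable buffers of [15] keep their displaced bits in this way, which limits them to $O(n/\log n)$ words. Hutton and Melrod identify the cost of access as the technique's principal limitation. We ask how much memory any encoding could provide at a given access cost.

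**Our Contributions.** All our results concern distinct elements that can be compared and moved, but whose bits cannot be inspected or changed.

Section 4 determines the capacity for every worst-case read cost $q$, counting only comparisons, to within $O(1)$ bits per element.

| Comparisons per bit read | Bits per element, up to $\pm O(1)$ |
|---|---|
| $q\le\log n-2\log\log n$ | $q+\log q$ |
| $\log n-2\log\log n\le q\le\log^2n$ | $\log n+\log q-2\log\log n$ |
| $q\ge\log^2n$ | $\log n$ |

In the first range, each further comparison buys another bit per element. Each of the last $\log\log n$ bits requires doubling the number of comparisons. The construction for $q=\omega(\log n)$ uses the probabilistic method.

Section 5 adds sequential writes, for operation sequences fixed in advance. An explicit randomized memory stores $n\log n-O(n\log\log n)$ bits, accesses a word in $O(\log n)$ time, and writes it with two swaps. With a public random function we reach the optimal $n\log n-n\log\log n-O(n)$ bits.

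Section 6 restricts the span of a read. At the read costs of [15], the capacity of inversion encoding can be improved by a factor of $\Theta(\log\log n)$ and no more.

**Related Work.** Letting one element represent many bits is an old idea. It appears in implicit multikey tables [6] and in the pseudo pointers of [7]. Gila, Goodrich and Sridhar [9] encode bits by comparison with a pivot. We therefore do not regard the basic scheme of Section 3.1 as new. Rank modulation [17] also stores data in a permutation, and its local variant [5] reads the data through fixed windows. We know of no earlier tight capacity bound for adaptive reads.

Our main impossibility proof is a compression argument in the tradition of lower bounds for permutation inversion [8, 10, 4]. Those bounds concern a prescribed query, whereas our encoder may choose any readers at all. The main step is to show that every dense encoding must solve an inversion-like problem. The matching construction uses the cycle shortcuts of Hellman [14] and Munro et al. [21].

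## 2 Preliminaries

### 2.1 Notation

Logarithms are binary, $\lambda=\log n$, and $[k]=\{0,\dots,k-1\}$. We write $\oplus$ for bitwise exclusive or. Throughout, $n$ is sufficiently large.

### 2.2 Order Encodings

An array $A$ has $n$ cells holding distinct elements. Its *state* is the total order that these elements induce on the cells. A *reader of cost $q$* is a decision tree of depth at most $q$. Its internal nodes ask whether $A[x]<A[y]$ for two different cells $x,y$, and its leaves are labeled by bits.

**Definition 2.1.** An *order encoding* of $m$ bits is a list of $m$ readers such that every message in $\{0,1\}^m$ is their joint output on some state. The *capacity* $C(n,q)$ is the largest $m$ for which there is such an encoding with readers of cost $q$.

Disjoint sets of cells can carry independent encodings. Clearly $C(n,q)\le\log n!\le n\lambda$.

### 2.3 Known Results

We use three published results. A *probe* reads or writes $O(\lambda)$ consecutive bits.

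* **Balanced Gray codes [1].** The strings of $\{0,1\}^r$ can be listed so that consecutive strings differ in one coordinate, and each coordinate changes at most $2^r/r+2$ times.
* **Rank and select [16, 3].** A bit vector of length $u\le n^{O(1)}$ can be stored in $O(u)$ bits so that $O(1)$ probes count the ones in a prefix or find the $i$th one.
* **Variable-length arrays [2].** An array of $n$ strings, each of $O(\lambda)$ bits and of total length $O(n)$, can be maintained in $O(n)$ bits with $O(1)$ probes per lookup or update.

## 3 Encoding

### 3.1 Pivot Encoding

Reserve $K-1$ cells for *pivots*, kept in increasing order. The pivots divide the other elements into $K$ *gaps*. The encoder may prescribe the gap of every other cell and the order of the cells within each gap, since any such prescription defines a state. If $K=2^r$, each of these cells stores $r$ bits, and a binary search recovers them with $r$ comparisons.

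With $r=\lfloor\lambda/2\rfloor$, we can store $O(n)$ bits in $O(n/\lambda)$ cells so that a reading probe costs $O(\lambda)$ comparisons. We call this a *table*.

### 3.2 Reading a Single Bit

A reader that wants one bit need not identify the gap. Label the $2^r$ gaps by a balanced Gray code. To read coordinate $j$, search only among the pivots at which coordinate $j$ changes. There are at most $2^{r+1}/r$ of them, so the search takes at most $r-\log r+3$ comparisons.

For $q\ge8$, put $r=\min\{\lfloor q+\log q\rfloor-3,\ \lfloor\lambda-\log\lambda\rfloor\}$. The first term is at least $q$, and $r-\log r$ is nondecreasing on the positive integers. Hence the cost is at most $q$. The encoding stores $(n-2^r+1)r\ge nr-n$ bits. We conclude the following lemma, which is trivial for $q<8$.

**Lemma 3.1.** $C(n,q)\ge n\min\{q+\log q,\ \lambda-\log\lambda\}-O(n)$.

### 3.3 Rows

Pivots store nothing, so we cannot afford many of them. We next describe cells that store data and can still be located by their gap. Let $P$ be the largest power of two not exceeding $n/\lambda$, and fix $P-1$ pivots. A *row* is a set of $P$ cells with exactly one in each gap.

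**Lemma 3.2.** *For any integer $t\ge1$, a row and $O(P+P\lambda/t)$ table bits can store $P\log P$ arbitrary bits, each readable with $O(\lambda)$ comparisons. The row's cell in a given gap can be found with $O(t\lambda)$ comparisons. Neither operation depends on the order of cells within gaps.*

*Proof.* View the data as a function $h:[P]\to[P]$. By sorting its values, write $h=\mu\circ\pi$, where $\pi$ is a permutation and $\mu$ is nondecreasing. Put the $x$th cell of the row in gap $\pi(x)$, so that a binary search evaluates $\pi$. In the table, store the vector of $2P$ bits with ones at the positions $\mu(y)+y$. A select query evaluates $\mu$, and hence $h$.

Finding a cell by its gap means inverting $\pi$, for which we use shortcuts [14, 21]. On each cycle longer than $t$, mark points so that consecutive marks are at most $t$ steps apart. This takes at most $2P/t$ marks. Store the marks as a bit vector, and store the preceding mark for each of them in an array indexed by rank.

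To invert $y$, walk forward until the walk returns to $y$ or meets a mark. In the second case, jump to the preceding mark and walk forward to $y$. This takes $O(t)$ evaluations and probes. ∎

## 4 Capacity

### 4.1 Introduction

Our main result is the following.

**Theorem 4.1.** *For every integer $q\ge1$,*
$$C(n,q)=n\cdot\min\{\,q+\log q,\ \ \lambda+\log q-2\log\lambda,\ \ \lambda\,\}\pm O(n),$$
*where the implied constant is absolute.*

The proof has three parts.

1. **Counting outcomes.** Shallow readers contain few comparisons in total. This gives the first term.
2. **Compressing a chain.** In a dense encoding, the comparisons made by the readers must form a long chain. Readers that find the links of this chain cheaply yield a short description of the message. This gives the second term.
3. **The construction.** We use rows as additional pivots. The bits that row cells fail to store are recovered by other cells, which store more than their share.

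### 4.2 Counting Outcomes

We begin with a standard bound on acyclic orientations (see [19]).

**Lemma 4.2.** *A fixed set of $e$ comparisons has at most $(1+2e/n)^n$ joint outcomes.*

*Proof.* An outcome is an acyclic orientation of a graph with at most $e$ edges. It is determined by its out-degrees, since we can repeatedly identify and delete a sink. So there are at most $\prod_x(1+\deg x)\le(1+2e/n)^n$ outcomes. ∎

The trees of $m$ readers of cost $q$ contain at most $m2^q$ comparisons. Writing $r=m/n$, we get $2^r\le1+2^{q+1}r$. For $r\ge1$ this gives $r\le q+2+\log r$. Hence $r\le7q$, and substituting back,
$$C(n,q)\le n(q+\log q+5).\tag{4.3}$$

### 4.3 Compressing a Chain

**Lemma 4.4.** *Let $\lambda/2\le q\le\lambda^2$ and $m\le n\lambda$, and put $K_0=nq/\lambda^2$. Any $m$ readers of cost $q$ have at most $2^{8n}K_0^{\,n}$ joint outputs.*

*Proof.* For each output, fix a state that produces it and run all the readers on that state. Direct each pair of cells that is compared from the smaller element to the larger. In the resulting acyclic graph, let $f(x)$ be the number of vertices on a longest path ending at $x$, and let $K=\max f$.

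The labels $f$ increase strictly along every edge. Running the readers on the labels in place of the elements therefore reproduces their executions. In particular, $f$ determines the output. At most $(n/\lambda)^n\le(2K_0)^n$ outputs have $K\le n/\lambda$. We now fix a value $K>n/\lambda$ and give a short description of $f$.

*Links.* A longest path $x_1,\dots,x_K$ satisfies $f(x_i)=i$. Call the $\lfloor K/2\rfloor$ disjoint pairs $\{x_{2i-1},x_{2i}\}$ *links*. For each link, choose a reader $j$ that compares its two cells. List the operands of that reader's comparisons in order of execution. This list has at most $2q$ entries.

Let $a<b$ be the positions at which the two cells first occur in the list. Call the cell at position $a$ the *anchor* and the cell at position $b$ the *target*. The *record* of the link consists of $j$, $a$, $b$ and the difference $f(\text{target})-f(\text{anchor})\in\{-1,1\}$. Different links have different records, and there are at most $8mq^2$ possible records.

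The *prefix* of the link is the sequence of comparisons that reader $j$ makes before the one containing operand $b$. By the choice of $b$, a link's target does not occur in its own prefix.

*Hiding targets.* Put $k=\lfloor K\lambda/(32q)\rfloor$. Then
$$\frac{n}{64\lambda^2}\le\frac{K\lambda}{64q}\le k\le\frac K{16}.$$
Choose $k$ distinct links uniformly at random and call their targets *hidden*. No anchor is hidden, because the links are disjoint.

Given that one link is chosen, any other is chosen with probability at most $3k/K$. So its prefix contains, in expectation, at most $2q\cdot3k/K\le\lambda/4$ comparisons that involve a hidden cell. Fix a choice for which the $k$ prefixes contain at most $k\lambda/4$ such comparisons in total.

*The description.* We write down:

1. the set of hidden cells and the set of chosen records;
2. the labels of the $n-k$ cells that are not hidden;
3. the outcomes of the prefix comparisons that involve a hidden cell, taking the records in lexicographic order, padded to $\lfloor k\lambda/4\rfloor$ bits.

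To recover $f$, simulate the prefix of each chosen record. A comparison between cells that are not hidden is answered by item 2, and any other comparison by the next bit of item 3. The simulation identifies operands $a$ and $b$. The anchor's label is known, and the record then gives the target's label.

Since $k\ge n/(64\lambda^2)$ and $8mq^2\le8n\lambda^5$, item 1 has
$$\binom nk\binom{8mq^2}{k}\le2^{O(k\log\lambda)}$$
possible values. Also $\log K\ge\lambda-\log\lambda$. The logarithm of the number of descriptions is therefore at most
$$(n-k)\log K+\frac{k\lambda}4+O(k\log\lambda)\ \le\ n\log K-\frac{k\lambda}2\ \le\ n\log K-\frac{K\lambda^2}{128q}.$$
With $u=K/K_0$, the last expression equals $n\log K_0+n(\log u-u/128)$. This is at most $n\log K_0+7n$ for every $u>0$. Summing over the at most $n$ values of $K$ proves the lemma. ∎

The second term in Theorem 4.1 equals $\log K_0$. It is the minimum only when $\lambda-2\log\lambda\le q\le\lambda^2$, and Lemma 4.4 covers this range. Together with (4.3) and $C(n,q)\le n\lambda$, this proves the upper bound on $C(n,q)$.

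### 4.4 The Construction

Let $P$ be as in Section 3.3, and let $g$ be a power of two with $1\le g\le\lambda/4$. Set aside $O(n/\lambda)$ cells for a table and $P-1$ pivots. Divide the remaining cells into three kinds.

| Kind | Number of cells | Message bits per cell |
|---|---|---|
| Row cells, forming $g$ rows | $Pg$ | $\log P$ |
| Carriers | $Pg$ | $\log P+2\log g$ |
| Plain cells | all others | $\log P+\log g$ |

These cells store $\log(Pg)$ bits on average, so the message length is
$$m=(n-O(n/\lambda))\log(Pg)\ge n\log(ng/\lambda)-O(n).$$
The rows store their bits by Lemma 3.2 with $t=g$, using $O(gP+P\lambda)=O(n)$ table bits in total. Every gap now contains one cell from each row, and the order of these cells is still free.

**Reading.** Let $x$ be a carrier or plain cell that stores $r_x$ bits, and note that $r_x\ge g$. The table holds a positive integer $a_x$, the *tag* of $x$. Suppose that $x$ lies in gap $c$. Let $S\subseteq[g]$ be the set of rows whose element in gap $c$ is smaller than $A[x]$. The string stored by $x$ is defined to be
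$$R(x,a_x,c)\oplus\chi(S).$$
Here $\chi(S)$ is the characteristic vector of $S$, padded with zeros to $r_x$ bits. The function $R$ is a *codebook* of $r_x$-bit strings built into the readers.

Each bit of this string depends on at most one row. To read bit $j$, find $c$ and fetch $a_x$. If $j\in[g]$, also locate the cell of row $j$ in gap $c$ and compare it with $x$. Provided that a tag can be fetched with $O(1)$ probes, the cost is $O(g\lambda)$.

**Placing the carriers.** Fix a message, and let $M_x$ be the part of it assigned to $x$. For now, let the entries of $R$ be independent and uniform. Then so are the strings $W(x,a,c)=R(x,a,c)\oplus M_x$.

We fill the gaps one at a time, each in increasing order. In gap $c$, start with $S_0^c=\emptyset$. For $i=1,\dots,g$, do the following.

1. For $a=1,2,\dots$, test each unplaced carrier $x$ in turn. Stop as soon as $W(x,a,c)=\chi(S_{i-1}^c\cup\{j\})$ for some row $j\notin S_{i-1}^c$.
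2. Set $a_x=a$ and $S_i^c=S_{i-1}^c\cup\{j\}$. Append the cell of row $j$ to the order of the gap, and then append $x$.

The rows below $x$ are exactly those in $S_i^c$, so $x$ stores $M_x$.

We claim that the tags are short. Consider a step with $u$ unplaced carriers and $s=g-i+1$ unused rows. For an unplaced carrier $x$, earlier tests have revealed only that $W(x,a,c)$ avoids certain strings of weight less than $i$. The current test accepts $s$ strings of weight $i$. Each test therefore succeeds with conditional probability at least $s/(Pg^2)$.

Put $p=us/(Pg^2)\le1$. The new tag $a$ satisfies $\Pr[a>\alpha]\le e^{-p\alpha}$ for every integer $\alpha\ge0$. Hence $\mathbb E[a]\le1+1/p\le2/p$, and by concavity
$$\mathbb E[\log a]\le1+\log\frac{Pg}u+\log\frac gs.$$
Over the whole process, $u$ takes each value in $1,\dots,Pg$ once, and $s$ takes each value in $1,\dots,g$ exactly $P$ times. Since $\sum_{i=1}^v\log(v/i)\le v\log e$, the tags of the carriers have expected total length $O(Pg)$.

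**Placing the plain cells.** For a plain cell $x$, let $a_x$ be the first $a$ such that $W(x,a,c)=\chi(S_i^c)$ for some gap $c$ and some $1\le i\le g$. Insert $x$ immediately above the $i$th carrier of that gap. Then $x$ stores $M_x$, and no other stored string changes.

For a given $a$, the $P$ gaps succeed independently, each with probability $g/(Pg)=1/P$. So $a$ succeeds with probability at least $1-1/e$, and $\mathbb E[\log a_x]=O(1)$.

**Fixing the codebook.** By Markov's inequality and the tail bounds above, with probability at least $1/2$ the tags have total length $O(n)$ and none exceeds $n^2$. In that case we say that $R$ *serves* the message. We concatenate the tags in the table and mark their starting positions in a bit vector. Select queries then fetch any tag with $O(1)$ probes.

Draw $m+1$ independent codebooks. The probability that some message is served by none of them is at most $2^m2^{-(m+1)}<1$. Fix a list of codebooks that serves every message. The encoder stores the index of a suitable one in the table, and every reader begins by fetching this $O(\lambda)$-bit index. We conclude the following lemma.

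**Lemma 4.5.** *There is an integer constant $c_0$ such that, for every power of two $1\le g\le\lambda/4$ and every $q\ge c_0g\lambda$, we have $C(n,q)\ge n\log(ng/\lambda)-O(n)$.*

If $q<c_0\lambda$, the second term in Theorem 4.1 is at most $\lambda-\log\lambda+O(1)$, so Lemma 3.1 gives the required lower bound. Otherwise, apply Lemma 4.5 with the largest power of two $g\le\min\{q/(c_0\lambda),\ \lambda/4\}$. This completes the proof of Theorem 4.1.

## 5 Writable Memory

### 5.1 Introduction

**Main result.** An *encoded memory* holds $N$ words of $w$ bits and performs reads and writes one at a time. Between operations it retains only the state of the array. Reads are deterministic and leave the state unchanged. The memory begins in a random state of its choosing, and we do not count the cost of preparing that state. A word that has never been written may have any value.

The sequence of operations is fixed in advance and has length $n^{O(1)}$. In part (b) below, reads and writes may also evaluate a public, uniformly random function at no cost.

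**Theorem 5.1.** *The following encoded memories have $N=n-O(n/\lambda)$ words and fail with probability $n^{-\omega(1)}$.*

*(a) For any $1\le w\le\lambda-6\log\lambda-1$, there is a memory whose reads use $2w$ comparisons and whose writes use at most two swaps. Every operation takes $O(\lambda)$ time and $O(1)$ words of scratch space.*

*(b) Given a public random function, there is a memory with $w=\lfloor\lambda-\log\lambda\rfloor$ whose reads use $O(\lambda)$ comparisons. Its writes use $O(1)$ swaps and $O(\lambda)$ expected comparisons.*

*Conversely, any encoded memory with failure probability at most $1/2$ and $O(\lambda)$ comparisons per read in the worst case has $Nw\le n\lambda-n\log\lambda+O(n)$, even with a public random function.*

For the converse, put $m=Nw$, write a uniformly random message, and read it back. By averaging, some fixing of all the memory's randomness is correct on at least $2^{m-1}$ messages. We thus have $m$ readers of cost $O(\lambda)$ with at least $2^{m-1}$ joint outputs. This forces $2^{m-1}\le n!$, so $m\le n\lambda$, and Lemma 4.4 gives the bound.

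**Overview.** The encoder of Section 3.1 chooses its pivots after seeing the message. Our memories keep their pivots fixed, so a write has to find a spare element in a suitable gap. In (a), the gaps are large and every gap has spares. In (b), there is only one spare per gap on average. We keep the spares spread out by making every write consume a uniformly random one.

### 5.2 An Explicit Memory

Let $K=2^w$, $N=K\mu$ and $s=\lceil\mu/\lambda\rceil$, for an integer $\mu$ chosen below. We use $K$ gaps of $\mu+s$ elements each. One additional pivot lies above all these elements, and $Ks$ *fillers* lie above that pivot. There are $N$ data cells, and each gap has a stack of $2s$ cells.

Group the data cells into blocks of $B=\lceil\lambda^2\rceil$. Each block has an independent uniform $w$-bit *mask*, stored by inversion encoding in $2w$ further cells. Take $\mu$ as large as the array allows. Then $N=n-O(n/\lambda)$, and $\mu\ge\lambda^6$ because $K\le n/(2\lambda^6)$.

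A data cell with value $v$ and mask $z$ holds an element of gap $v\oplus z$, so a read takes $2w$ comparisons. Let $L_u$ be the number of data cells holding elements of gap $u$. The other $\mu+s-L_u$ elements of that gap lie at the bottom of its stack, and fillers occupy the rest of the stack. This layout exists as long as $|L_u-\mu|\le s$ for every $u$.

Suppose that a write changes the gap of cell $x$ from $u$ to $u'\ne u$. We find the heights of both stacks by binary search, using the additional pivot to recognize fillers. Two swaps then perform the following cycle:

* the top element of gap $u'$ in its stack moves to $x$;
* the old element of $x$ replaces the lowest filler in stack $u$;
* that filler moves to the cell vacated in stack $u'$.

At any fixed time, the stored values are independent of the masks. This holds for any initial values chosen before the masks are drawn. So $L_u$ is a sum of independent variables in $[0,B]$, one for each block, and its mean is $\mu$. The Chernoff bound gives
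$$\Pr[\,|L_u-\mu|>s\,]\le2\exp\!\left(-\frac{\mu}{3B\lambda^2}\right)=e^{-\Omega(\lambda^2)}.$$
A union bound over gaps and times proves Theorem 5.1(a).

### 5.3 The Optimal Memory

Now let $w=\lfloor\lambda-\log\lambda\rfloor$ and $K=2^w$. Reserve $O(n/\lambda)$ cells for $K-1$ pivots and two auxiliary memories from part (a). Each gap has $g$ elements, with $g=\Theta(\lambda)$ as large as the array allows. These $Kg$ elements occupy $N=K(g-1)$ data cells and $K$ *pool* cells. Their initial arrangement is uniformly random.

Let $n_u$ be the number of pool cells holding elements of gap $u$. The first auxiliary memory has words of $O(\log\lambda)$ bits and stores the counts $n_u$. A count can thus be read with $O(\log\lambda)$ comparisons. The second has words of $\lfloor\lambda/2\rfloor$ bits and provides $O(n)$ bits in all. It stores:

* for each gap, a linked list of its pool cells;
* the total number of writes so far;
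* a pair $(j_x,a_x)$ for each word $x$, initially $(0,1)$, in a variable-length array.

After every write, we *refresh* the next word in cyclic order. Let $e_x$ be the number of times $x$ has been refreshed, which is determined by the total number of writes. The field $j_x$ counts the writes to $x$ since its last refresh.

Let $h$ be the public random function, with $w$-bit values. If data cell $x$ holds an element of gap $u$, then word $x$ has the value
$$u\oplus h(x,e_x,j_x,a_x).$$
A read therefore takes $O(\lambda)$ comparisons.

To write $v$ to $x$, increment $j_x$ and call Store$(x,v)$. To refresh $x$, read its value $v$, advance $e_x$, reset $j_x$ to zero, and call Store$(x,v)$.

> **Store$(x,v)$**
> 1. Choose a uniformly random pool cell and find its gap $u_0$. Choose $\ell$ uniformly from $\{1,\dots,n_{u_0}\}$.
> 2. Find the first $a\ge1$ for which the gap $u=v\oplus h(x,e_x,j_x,a)$ has $n_u\ge\ell$.
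> 3. Swap cell $x$ with the $\ell$th pool cell on the list of $u$.
> 4. Set $a_x=a$, and update the affected lists and counts.

Describing a sample by its position in a public random sequence is a standard use of rejection sampling; see Harsha et al. [13].

### 5.4 Correctness

By construction, Store$(x,v)$ gives word $x$ the value $v$ and changes no other word. It remains to bound its cost and to show that the pairs $(j_x,a_x)$ fit in $O(n)$ bits.

We first analyze the process with ideal auxiliary memories. Let $\varphi_\ell$ be the fraction of gaps with $n_u\ge\ell$.

**Lemma 5.2.** *Before each call to Store, the pool holds a uniformly random $K$-subset of the $Kg$ elements.*

*Proof.* Condition on everything that happened before a call. Step 1 chooses a given $\ell$ with probability $\sum_{u:\,n_u\ge\ell}(n_u/K)(1/n_u)=\varphi_\ell$. The triple $(x,e_x,j_x)$ has not been used before, so the gaps proposed in step 2 are independent and uniform. The accepted gap is therefore uniform among the $K\varphi_\ell$ eligible ones.

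It follows that every pool cell is selected with probability $\varphi_\ell/(K\varphi_\ell)=1/K$, whatever the past. The data cells involved are fixed in advance. Thus the sequence of swaps is independent of the initial arrangement, and the arrangement remains uniform. ∎

A union bound over the $\ell$-subsets of a gap now gives
$$\Pr[n_u\ge\ell]\le\binom g\ell g^{-\ell}\le\frac1{\ell!}.\tag{5.3}$$

Given the arrangement, the expected number of trials in step 2 is
$$\sum_{\ell\ge1:\ \varphi_\ell>0}\varphi_\ell\cdot\frac1{\varphi_\ell}=\max_un_u.$$
By (5.3), this has expectation $O(\lambda/\log\lambda)$. Each trial reads one count, so step 2 takes $O(\lambda)$ expected comparisons.

Step 3 follows $\ell$ pointers, and $\mathbb E[\ell]\le\sum_\ell\ell/\ell!=O(1)$. The remaining work consists of $O(1)$ binary searches and probes. A call therefore takes $O(\lambda)$ expected comparisons and $O(1)$ swaps.

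**Lemma 5.4.** *With probability $1-n^{-\omega(1)}$, at all times each pair $(j_x,a_x)$ has $O(\lambda)$ bits and their total length is $O(n)$.*

*Proof.* Every word is refreshed once in $N$ writes. Hence $\sum_xj_x\le N$, and every $a_x$ either has its initial value or comes from one of the last $2N$ calls.

Call the pool *good* if $\sum_un_u^3\le18K$. By (5.3), $\mathbb E[n_u^3]\le\sum_\ell3\ell^2/\ell!<17$. Exchanging one pool element changes the sum by at most $g^3$. By Lemma 5.2 and Azuma's inequality for sampling without replacement, the pool before a given call is good except with probability $\exp(-\Omega(K/g^6))$.

A good pool has $\varphi_\ell\le18/\ell^3$. Given $\ell$, the index $a$ is geometric with mean $1/\varphi_\ell$. So, conditioned on any past that ends in a good pool,
$$\mathbb E[\sqrt a]\le\sum_{\ell\ge1}\sqrt{\varphi_\ell}\le\sqrt{18}\sum_{\ell\ge1}\ell^{-3/2}<16.$$
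Over any run of at most $2N$ consecutive calls, the product of the variables $\sqrt a\cdot\mathbf 1[\text{the pool is good}]$ thus has expectation at most $2^{8N}$. By Markov's inequality, the probability that all these pools are good and $\sum\log a>18N$ is at most $2^{-N}$.

Finally, the chosen $\ell$ always has $\varphi_\ell\ge1/K$, so $\Pr[a>n^2]\le e^{-n}$. A union bound over time finishes the proof. ∎

The ideal process makes polynomially many auxiliary writes, and they are independent of the masks of the auxiliary memories. By part (a), the real process agrees with it except with probability $n^{-\omega(1)}$. We stop if a failure occurs, so failures add nothing to the expected cost. This concludes the proof of Theorem 5.1.

## 6 An Application to Parallel Reads

Inversion encoding makes all the comparisons for a word at once, whereas a binary search is sequential. We show that added capacity requires added rounds. A reader *uses $d$ rounds* if it makes its comparisons in $d$ batches, each determined by the outcomes of the earlier batches.

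**Theorem 6.1.** *Let $w=\lfloor\lambda\rfloor$, $\kappa\ge2$ and $d\ge1$. Suppose that a message consists of $w$-bit words, each of which must be read deterministically with at most $\kappa w$ comparisons in at most $d$ rounds. Then the largest possible message length is $\Theta(n\min\{d\log\kappa,\ \lambda\})$.*

*Proof.* Run the $m/w$ readers together, one round at a time. Their joint executions form a tree of depth $d$ with at least $2^m$ leaves. By Lemma 4.2, a node at which $e$ comparisons are made has at most $(1+2e/n)^n$ children.

Along any path, at most $\kappa m$ comparisons are made in total. By concavity, the product of the numbers of children along the path is at most $(1+2\kappa m/(dn))^{dn}$. A random descent reaches each leaf with probability at least the reciprocal of this quantity, so it also bounds the number of leaves.

With $y=m/(dn)$, we obtain $2^y\le1+2\kappa y$, and so $y=O(\log\kappa)$. We also have $m\le n\lambda$.

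For the construction, let $b=\lfloor\log\kappa\rfloor$ and use pivot encoding with $r=\min\{db,\lfloor\lambda/2\rfloor\}$ bits per cell. One round of fewer than $\kappa$ comparisons reveals the next $b$ bits of a cell, or all the remaining ones. Give each word $\lceil w/r\rceil\le2w/r$ cells and search them in parallel, stopping once its $w$ bits are known. This takes at most $d$ rounds and $\kappa w$ comparisons, and stores $\Omega(nr)$ bits. ∎

A deterministic fork-join reader of span $D$ uses at most $D$ rounds when all ready instructions are executed together. In the other direction, the construction with $\kappa=2$ has work $O(\lambda)$ and span $O(d+\log\lambda)$. We conclude the following.

**Corollary 6.2.** *Let $\log\log n\le D\le\log n$. If words of $\lfloor\log n\rfloor$ bits are read deterministically with $O(\log n)$ work and $O(D)$ span, the capacity of order encodings is $\Theta(nD)$. At the read costs of [15], it is $\Theta(n\log\log n)$.*

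## 7 Conclusion

We have determined, to within $O(n)$ bits, how much information the order of $n$ distinct elements can hold at each comparison cost. For logarithmic cost, we matched the bound with a writable memory that uses a public random function.

Two questions remain. We do not know whether that capacity can be reached with equally cheap writes by a deterministic memory, or even by one without the random function. Also, our writes are sequential, whereas inversion encoding lets different words be written concurrently. Supporting such writes at high capacity would allow these encodings to replace it inside parallel in-place algorithms.
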